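# A One-Martingale Proof of the Peer Calibration Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Helmbold bounded the regret of an online learner that never sees the outcomes and trains on peer scores instead. We give a short proof of their main theorem. One supporting line of the compatibility function $\psi$ and one martingale tail bound replace four tail bounds and two uses of Jensen's inequality. The proof also repairs a gap: the original argument treats the best experts in hindsight as fixed indices. When they are fixed, we obtain the published inequality with failure probability $\delta/2$ instead of $4\delta$. In general we obtain the same conclusion with a larger constant in its $O(\sqrt{T\ln N})$ term, and a counterexample shows that this constant has to grow.

## 1 Introduction

In each of $T$ rounds, $N$ experts give forecasts $p_i(t)\in[0,1]$ of a binary outcome $y_t$, and an algorithm follows one of them, $a(t)$. Expert $i$ loses $\ell_{i,t}:=\ell(p_i(t),y_t)\in[0,1]$. If $a^*$ is the expert with the least total loss, the regret is

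$$R_T:=\mathbb E\Big[\sum_{t=1}^T\ell_{a(t),t}\Big]-\sum_{t=1}^T\ell_{a^*,t}.$$

The expectation covers only the algorithm's coins, so $R_T$ is a random function of the data.

Liu and Helmbold (2020) study this problem with the outcomes hidden. Their algorithm trains on *peer scores*, which compare each forecast with a reference answer. Their main result (Theorem 3 of the arXiv version) says that under a condition called $\psi$-compatibility, with probability at least $1-4\delta$,

$$R_T\le T\,\psi^{-1}\!\left(\frac{2\mathcal E_{mart}(\delta,\sigma_g,T)+\mathcal E_{online}(T,N)}{T}\right)+2\mathcal E_{mart}(\delta,2,T).\tag{1}$$

Here $\mathcal E_{mart}(\delta,\sigma,T):=\sigma\sqrt{2T\ln(2/\delta)}$, the number $\sigma_g$ bounds the noise in the scores, and $\mathcal E_{online}(T,N)\in O(\sqrt{T\ln N})$ bounds the algorithm's regret on the scores.

Their proof passes from scores to expected scores, then through $\psi^{-1}$ to expected losses, and finally to losses. Since $\psi^{-1}$ is nonlinear, the random errors on its two sides are estimated separately. We replace $\psi$ at the outset by a line that does not depend on the data. All the errors then add up to one martingale.

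**Contributions and Outline:** Section 2 gives the framework and Theorem 1, which establishes (1) for general $\psi$, adaptive experts, and all $N$ and $T$, with an explicit $\mathcal E_{online}\in O(\sqrt{T\ln N})$. The only outside tool is the Hoeffding–Azuma inequality.

One qualification is needed. Our general $\mathcal E_{online}$ exceeds the algorithm's own regret bound by a constant times $\sqrt{T\ln N}$. If the published theorem is read as allowing no such increase for any $N$, it is false (Proposition 4). We prove it with no increase in three cases:

- the best experts are fixed, as the original argument implicitly assumes (Section 2.3);
- the loss is the square loss and the label noise is independent, for any $N$ (Section 3);
- the forecasts and outcome probabilities are fixed in advance, and $N\le 2\cdot10^{14}$ (Section 4.1).

Theorem 1 does not depend on Sections 3 and 4. The proofs are collected in the Appendix.

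**Related work:** The framework, the form of (1), and the score in Section 3 are due to Liu and Helmbold (2020). Theirs is the only earlier proof we know. Compatibility adapts the $\psi$-transform of Bartlett et al. (2006). Comparing online losses with their conditional means through a martingale is familiar from online-to-batch conversion (Cesa-Bianchi et al., 2004). Supporting lines are also standard, and give the usual proof of Jensen's inequality. Our contribution is to place the line at the target bound rather than at a random average, so that its slope can serve as a martingale coefficient.

Section 3 holds the true labels fixed and averages over the noise, as is common in work on noisy feedback (Natarajan et al., 2013; Resler and Mansour, 2019). Our counterexample starts from the classical use of random labels in regret lower bounds (see Cesa-Bianchi and Lugosi, 2006).

## 2 Framework and Main Result

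We recall the model and the calibration conditions, and then state the theorem.

### 2.1 Preliminaries

**Prediction model.** Round $t$ produces the forecasts, a hidden outcome $y_t$, and a reference answer $\hat y_t\in\{0,1\}$, such as an aggregate of the forecasts. Let $\mathcal H_t$ be the history of these data through round $t$. Nature's probability $p_t$ is determined by $\mathcal H_{t-1}$, and $\hat p_t$ is a fixed function of $p_t$. The algorithm chooses $a(t)$ from the current forecasts, its past observations, and coins that are independent of the data. Throughout we assume:

> **(A)** Let $q(t)$ be the forecast of any one expert, or of the algorithm. Given $\mathcal H_{t-1}$ and $q(t)$, the means of $y_t$ and $\hat y_t$ are $p_t$ and $\hat p_t$.

Liu and Helmbold's martingale bounds rest on this property too. Their Lemma 2 secures it by the stronger requirement that $\mathcal H_{t-1}$ determine $q(t)$. The joint law of $y_t$ and $\hat y_t$ is otherwise arbitrary.

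**Peer prediction.** Expert $i$ receives the score $s_{i,t}:=s(p_i(t),\hat y_t)$. For any quantity $x_{i,t}$, we write $x_{a,t}$ for the average of $x_{a(t),t}$ over the coins, with the data held fixed. Capital letters denote sums over $t$. For example, $L_i=\sum_t\ell_{i,t}$ and $R_T=L_a-L_{a^*}$.

The algorithm comes with a regret bound $B\ge0$ for the scores. That is, on every data sequence,

$$S_a-S_j\le B\qquad\text{for all experts }j.\tag{2}$$

For bounded scores, standard algorithms have $B\in O(\sqrt{T\ln N})$.

### 2.2 Loss calibration

**Definition 1.** The loss is *$f$-calibrated* and the score is *$g$-calibrated* when

$$f(q,p)=\mathbb E_{y\sim p}[\ell(q,y)-\ell(p,y)],\qquad g(q,p)=\mathbb E_{\hat y\sim\hat p}[s(q,\hat y)-s(p,\hat y)].$$

Put $f_{i,t}:=f(p_i(t),p_t)$ and $g_{i,t}:=g(p_i(t),p_t)$. Let $a_f^*$ and $a_g^*$ minimize the totals $F_i$ and $G_i$. Ties always go to the smallest index.

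**Definition 2.** Let $\psi$ be convex and strictly increasing on an interval containing $[0,\infty)$, with $\psi(0)=0$. Then $g$ is *$\psi$-compatible with $f$* when, in every round,

$$f_{a(t),t}-f_{a_f^*,t}\le\psi^{-1}\big(g_{a(t),t}-g_{a_g^*,t}\big).$$

For $k\in\{1,\dots,N,a\}$, define the residuals

$$\xi_{k,t}:=\ell_{k,t}-\ell(p_t,y_t)-f_{k,t},\qquad \zeta_{k,t}:=s_{k,t}-s(p_t,\hat y_t)-g_{k,t}.$$

They are determined by $\mathcal H_t$. By (A) and Definition 1 they have mean zero given $\mathcal H_{t-1}$; for $k=a$, averaging over the independent coins preserves this. We have $|\xi_{k,t}|\le2$, and, as in the source, $\sigma_g>0$ denotes a constant with $|\zeta_{k,t}|\le\sigma_g$.

**Fact 1** (Hoeffding–Azuma; Cesa-Bianchi and Lugosi, 2006, Lemma A.7). Let $X_1,\dots,X_T$ be martingale differences. Suppose that $|X_t|\le c$, or more generally that $X_t$ lies in an interval of length $2c$ determined by the past. Then for all $x>0$,

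$$\mathbb P\Big(\sum_tX_t>c\sqrt{2Tx}\Big)\le e^{-x}.$$

### 2.3 One martingale is sufficient

Let $v$ be the value of $\psi^{-1}$ appearing in (1), and let $\mu$ be the slope of a supporting line of $\psi$ at $v$. Consider $\mu$ times the true regret minus the regret on the scores. Compatibility bounds its drift, and Fact 1 bounds its fluctuation. The increments of the fluctuation are at most $4\mu+2\sigma_g$, and these two summands produce exactly the two $\mathcal E_{mart}$ terms in (1).

**Theorem 1.** *Let $g$ be $\psi$-compatible with $f$, and let $0<\delta<1$.*

*(a) For all $N$ and $T$, inequality (1) holds with probability at least $1-\delta/2$, where*

$$\mathcal E_{online}(T,N)=B+\big(4\sigma_g+8\psi(2)\big)\sqrt{T\ln N}.$$

*(b) If the pair $(a^*,a_g^*)$ takes at most $K$ values, then (1) holds with $\mathcal E_{online}(T,N)=B$ with probability at least $1-K\delta/2$.*

The extra term in (a) pays for choosing the best experts after seeing the data. The original proof applies tail bounds for a fixed forecaster to such experts without a union bound, so it corresponds to $K=1$. Part (b) retains the published confidence $1-4\delta$ up to $K=8$.

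## 3 Application to Square Loss

When the reference answer is an independently corrupted outcome, we can condition on the outcomes and forecasts. This fixes the best experts, so Theorem 1(b) applies with $K=1$ however large $N$ is.

**Theorem 2.** *Let $\ell(q,y)=(q-y)^2$. Let $\hat y_t$ be $y_t$ flipped with probability $\eta<1/2$, where the flips are independent of each other and of the whole sequence of outcomes and forecasts. Use the score $s(q,\hat y)=(q-\hat y)^2+2\eta q(1-q)$. Then for every $N$, with probability at least $1-\delta/2$,*

$$R_T\le\frac{2\mathcal E_{mart}(\delta,2,T)+B}{1-2\eta}+2\mathcal E_{mart}(\delta,2,T).$$

This is Liu and Helmbold's square-loss bound, with a smaller $\sigma_g$ and higher confidence.

## 4 Dependence on the number of experts

We now ask when $\mathcal E_{online}=B$ is valid even though the best experts are random.

### 4.1 Forecasts fixed in advance

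Here $a_g^*$ is fixed, and the last term of (1) has enough slack to cover the choice of $a^*$ among very many experts.

**Proposition 3.** *In Theorem 1, suppose that all $p_t$ and $p_i(t)$ are deterministic. Then (1) with $\mathcal E_{online}=B$ fails with probability at most $\delta/2+N(\delta/2)^{16}$. In particular, it holds with probability at least $1-4\delta$ whenever $N\le7\cdot8^{15}$.*

### 4.2 Adaptive forecasts

In general, the extra term in Theorem 1(a) cannot be removed or replaced by one of smaller order.

**Proposition 4.** *Fix $0<\delta<1/8$. There are instances satisfying (A), with $s=\ell$ the square loss, $g=f$, $\psi(x)=x$ and $\sigma_g=2$, on which the following happens. The exponential weights algorithm satisfies (2) with $B=\sqrt{(T/2)\ln N}$, yet (1) fails with probability at least $1/2>4\delta$ for every*

$$\mathcal E_{online}\le B+0.09\sqrt{T\ln N}.$$

## 5 Concluding remarks

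The passage from peer scores to true losses needs only one supporting line of $\psi$. Once that line is fixed, the regret bound is a tail estimate for one martingale, indexed by the two experts used for comparison. Choosing those experts in hindsight costs order $\sqrt{T\ln N}$ in the worst case. We have not determined the best constant in this cost.

## Appendix

### Proof for Theorem 1

**Step 1: a fixed line.** Define $v>0$ by $T\psi(v)=2\mathcal E_{mart}(\delta,\sigma_g,T)+\mathcal E_{online}$. Then (1) reads $R_T-Tv\le2\mathcal E_{mart}(\delta,2,T)$. By convexity there is a constant $\mu$ such that

$$\psi(u)\ge\psi(v)+\mu(u-v)\qquad\text{for all }u,\tag{3}$$

and $u=0$ shows that $\mu>0$.

Take $u=\psi^{-1}(g_{a(t),t}-g_{a_g^*,t})$, which is at least $f_{a(t),t}-f_{a_f^*,t}$ by compatibility. Sum over $t$, average over the coins, and use $F_{a_f^*}\le F_{a^*}$ to get

$$G_a-G_{a_g^*}\ge T\psi(v)+\mu\,(F_a-F_{a^*}-Tv).\tag{4}$$

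**Step 2: one martingale.** For fixed experts $i$ and $j$, let

$$\begin{aligned}M_{i,j}&:=\sum_t\big[\mu(\xi_{a,t}-\xi_{i,t})-(\zeta_{a,t}-\zeta_{j,t})\big]\\&\phantom{:}=\mu(L_a-L_i)-(S_a-S_j)+(G_a-G_j)-\mu(F_a-F_i).\end{aligned}$$

This is a sum of martingale differences bounded by $c:=4\mu+2\sigma_g$. By (2) and (4),

$$M_{a^*,a_g^*}\ge\mu(R_T-Tv)+T\psi(v)-B.$$

So if (1) fails, then

$$M_{a^*,a_g^*}>c\sqrt{2T\ln(2/\delta)}+\mathcal E_{online}-B.\tag{5}$$

In (b), Fact 1 shows that $M_{i,j}$ exceeds this threshold with probability at most $\delta/2$ for each of the $K$ possible pairs. A union bound proves the claim.

In (a), we may assume $v<1$, since otherwise (1) follows from $R_T\le T$. Then $u=2$ in (3) gives $\mu\le\psi(2)$, and hence $\mathcal E_{online}-B\ge c\sqrt{2T\ln N^2}$. The threshold in (5) is therefore at least $c\sqrt{2T\ln(2N^2/\delta)}$. Each of the $N^2$ pairs exceeds it with probability at most $\delta/(2N^2)$, and the same union bound applies. ∎

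### Proof for Theorem 2

Condition on all outcomes and forecasts. The flips remain independent, so the conditional model satisfies (A) with $p_t:=y_t$ and $\hat p:=\eta+(1-2\eta)p$. Expanding the squares gives $f(q,p)=(q-p)^2$ and

$$s(q,\hat y)-s(p,\hat y)=(1-2\eta)(q-p)^2-2(q-p)(\hat y-\hat p).$$

The last term has mean zero and absolute value at most $2$. Thus $g=(1-2\eta)f$, and we may take $\sigma_g=2$. It follows that $a_f^*=a_g^*$ and that compatibility holds with $\psi(x)=(1-2\eta)x$.

Under the conditioning, $a^*$ and $a_g^*$ are constants. Apply Theorem 1(b) with $K=1$, and then average over the outcomes and forecasts. ∎

### Proof for Proposition 3

Now $j:=a_g^*$ is deterministic. By (5), failure of (1) implies that

$$\sum_t(\zeta_{j,t}-\zeta_{a,t})>2\sigma_g\sqrt{2T\ln(2/\delta)}\qquad\text{or}\qquad\max_i\sum_t(\xi_{a,t}-\xi_{i,t})>4\sqrt{2T\ln(2/\delta)}.$$

The first event has probability at most $\delta/2$ by Fact 1. For the second, write

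$$\xi_{a,t}-\xi_{i,t}=(\ell_{a,t}-\ell_{i,t})-(f_{a,t}-f_{i,t}).$$

The first bracket lies in $[-1,1]$, and the second is determined by $\mathcal H_{t-1}$. Fact 1 with $c=1$ and $x=16\ln(2/\delta)$ bounds the probability for each $i$ by $(\delta/2)^{16}$.

For the last assertion we may assume $\delta\le1/4$. Then $N\le7\cdot8^{15}$ gives $N(\delta/2)^{16}\le7\delta/2$. ∎

### Proof for Proposition 4

**Step 1: the instance.** Let $n$ be a large multiple of $4$, and put $T=5n/4$. Index $N=2^n$ experts by the strings $u\in\{0,1\}^n$.

- In rounds $t\le n$, let $p_t=1/2$, and let $y_t$ and $\hat y_t$ be fresh independent fair bits. Expert $u$ forecasts $u_t$.
- In rounds $t>n$, let $p_t=y_t=\hat y_t=1$. The expert $u^\circ=(y_1,\dots,y_n)$ forecasts $1$, and all others forecast $0$.

The algorithm picks each expert with probability proportional to $\exp(-\beta\cdot\text{its past total score})$, where

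$$\beta=\sqrt{8(\ln N)/T}=\sqrt{6.4\ln2}.$$

For scores in $[0,1]$, this rule satisfies (2) with $B=\sqrt{(T/2)\ln N}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The forecasts and weights are determined by the past, so (A) holds. Since $\hat p=p$ and $s=\ell$, we have $g=f$. Hence $\psi(x)=x$ and $\sigma_g=2$ are valid.

**Step 2: the regret.** Expert $u^\circ$ has total loss zero. In a round $t\le n$ the weights do not depend on the coordinate $u_t$, so $\ell_{a,t}=1/2$.

With probability at least $1/2$, the labels $y_t$ and $\hat y_t$ differ in at least $n/2$ rounds. On this event, $u^\circ$ has weight at most $e^{-\beta n/2}$ in every round $t>n$. The total weight after round $n$ is

$$(1+e^{-\beta})^n\ge2^ne^{-\beta n/2},$$

and the remaining $n/4$ rounds multiply it by at least $e^{-\beta n/4}$. So in each round $t>n$, the algorithm picks $u^\circ$ with probability at most $(e^{\beta/4}/2)^n<0.85^n$. Therefore

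$$R_T\ge\frac n2+\frac n4\,(1-0.85^n)=0.75\,n-o(1).$$

The right side of (1) is at most

$$\big(\sqrt{1/2}+0.09\big)\sqrt{T\ln N}+4\mathcal E_{mart}(\delta,2,T)\le0.743\,n+O(\sqrt n).$$

Thus (1) fails on this event for all large $n$. ∎

**Remark.** The example also works if $\hat y_t$ is required to be a function of the forecasts. Add a coordinate $u_0$ to each index. In each round $t\le n$, draw fresh fair bits $b_t(0)$ and $b_t(1)$, let expert $u$ forecast $u_t\oplus b_t(u_0)$, and put $\hat y_t=b_t(0)\oplus b_t(1)$. This is the exclusive-or of two fixed experts' forecasts. Let $u^\circ$ be the error-free expert with $u_0=0$. In later rounds $\hat y_t$ is the largest forecast.

Given the past, each single forecast is still independent of $(y_t,\hat y_t)$, so (A) holds. The total weight after round $n$ doubles and $\ln N$ grows by $\ln2$, so the final estimates remain valid for large $n$.
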